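\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tinf}{T_{\mathrm{inf}}(\Lambda,M,Q)}
\newcommand{\Ts}{T_{\star}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{Im}

\title{A short proof of the minimal time formula for the exact controllability
of one-dimensional linear hyperbolic systems by one-sided boundary controls}
\author{Claude}
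\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Hu and Olive for the minimal time of exact
controllability, in $L^2$, of a one-dimensional linear hyperbolic system controlled
from one end. The assumptions are theirs: the coefficients do not depend on time, the
internal coupling is bounded, and the speeds are Lipschitz, do not vanish, and any two of
them agree either everywhere or nowhere. The main point is that, after a change of
unknown, the internal coupling modifies the state reached from zero only by a continuous
function. The proof uses neither the adjoint system nor backstepping.
\end{abstract}

\section{Introduction and main result}

This article deals with the exact controllability of the linear hyperbolic system
\begin{equation}\label{syst}
\left\{\begin{array}{l}
\partial_t y(t,x)=\Lambda(x)\,\partial_x y(t,x)+M(x)\,y(t,x),\\[2pt]
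y_+(t,0)=Q\,y_-(t,0),\quad y_-(t,1)=u(t),\\[2pt]
y(0,x)=y^0(x),
\end{array}\right.
\qquad t\in(0,T),\ x\in(0,1).
\end{equation}
Such systems arise when balance laws are linearized around a steady state (see
\cite[Chapter 1]{BC16}). We keep the notation of \cite{HO21}. The state $y$ has $n=p+m$
components, with $p,m\ge1$. The first $p$ of them form $y_+$ and the last $m$ form $y_-$.
The control is $u(t)\in\R^m$. The coupling matrices $M=(m_{kl})\in L^\infty(0,1)^{n\times n}$
and $Q=(q_{ij})\in\R^{p\times m}$ are arbitrary. The matrix
$\Lambda=\diag(\lambda_1,\dots,\lambda_n)=\diag(\Lambda_+,\Lambda_-)$ is Lipschitz on $[0,1]$
and satisfies
\begin{equation}\label{hyp1}
\lambda_1(x)\le\dots\le\lambda_p(x)<0<\lambda_{p+1}(x)\le\dots\le\lambda_{n}(x),
\qquad\forall x\in[0,1],
\end{equation}
as well as, for all $k$ and $l$,
\begin{equation}\label{hyp2}
\lambda_k-\lambda_l\ \text{ vanishes either everywhere or nowhere in }[0,1].
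\end{equation}
We write $H=L^2(0,1)^n$, and a star denotes the transpose of a matrix.

\begin{definition}\label{def sol}
Let $y^0\in H$ and $u\in L^2(0,T)^m$. A solution to \eqref{syst} is a function
$y\in C^0([0,T];H)$ such that
\begin{multline}\label{weak}
\int_0^1 y(t,x)\cdot\varphi(t,x)\,dx-\int_0^1y^0(x)\cdot\varphi(0,x)\,dx\\
=\int_0^t\!\!\int_0^1 y\cdot\big(\partial_t\varphi-\partial_x(\Lambda\varphi)+M^*\varphi\big)\,dx\,ds
+\int_0^t u(s)\cdot\Lambda_-(1)\varphi_-(s,1)\,ds
\end{multline}
for all $t\in[0,T]$ and all $\varphi\in C^1([0,T]\times[0,1])^n$ with $\varphi_+(\cdot,1)=0$
and $\Lambda_-(0)\varphi_-(\cdot,0)=-Q^*\Lambda_+(0)\varphi_+(\cdot,0)$.
\end{definition}

There is exactly one solution (see Section \ref{sect setting}). The system is
\emph{exactly controllable in time $T$} if, given any $y^0,y^1\in H$, some control $u$ gives
$y(T)=y^1$. The \emph{minimal time} is
\[
\Tinf=\inf\{T>0\ :\ \eqref{syst}\text{ is exactly controllable in time }T\}\in[0,+\infty].
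\]

The search for this time goes back to Russell \cite{Rus78}, who proposed to treat the
off-diagonal part of $M$ as a perturbation with a compact effect on the input map. Weck
\cite{Wec82} found the minimal null control time for diagonal $M$. Coron and Nguyen
\cite{CN19} obtained exact controllability in an explicit time for generic $M$, when certain
minors of $Q$ do not vanish. The value of $\Tinf$ for all $M$ and $Q$ was then found by Hu and
Olive \cite{HO21}. Their proof works with the adjoint system. It establishes Russell's
compactness claim through Volterra equations for semigroups, a reduction to small times and
the study of several families of integral operators, and it concludes with the abstract
compactness-uniqueness theorem of \cite{DO18}.

For pairwise distinct speeds, two other approaches are known, both based on backstepping and a
compactness argument. One is a shorter proof of the upper bound, under a condition on the
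minors of $Q$ \cite[Section 3]{CN21}. The other is the general study of the null control time
in \cite{HO22}, which also treats $M=0$ without duality. The recent survey \cite{HO26} follows
\cite{HO22} for $M=0$ and \cite{HO21} for general $M$. Our purpose is to prove the whole
theorem of \cite{HO21} by a direct and elementary argument.

The statement requires two definitions. First, we set
\begin{equation}\label{tau}
\tau_k(x)=\int_0^x\frac{d\xi}{\lambda_k(\xi)},\qquad T_k=|\tau_k(1)|,\qquad 1\le k\le n.
\end{equation}
The characteristics of the $k$-th equation are the level curves of $t+\tau_k(x)$, and they cross
the interval in time $T_k$. By \eqref{hyp1},
\begin{equation}\label{order}
T_1\le\dots\le T_p,\qquad T_{p+1}\ge\dots\ge T_{p+m}.
\end{equation}
Second, we recall the canonical form of \cite{HO21}.

\begin{definition}
A $p\times m$ matrix is in \emph{canonical form}, with distinct indices
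$c_1,\dots,c_p\in\{1,\dots,m\}$, if for every $i$ the first nonzero entry of row $i$ lies in
column $c_i$, and the other nonzero entries of this row lie in the columns
$c_{i+1},\dots,c_p$.
\end{definition}

\begin{proposition}\label{prop rank}
Let $\rank Q=p$. There is a lower triangular matrix $L\in\R^{m\times m}$ with unit diagonal
such that $QL$ is in canonical form. For any such $L$, the indices of $QL$ satisfy
\begin{equation}\label{rank}
\rank\,(q_{ij})_{i\ge\alpha,\,j\ge\beta}=\#\{i\ge\alpha\ :\ c_i\ge\beta\},
\qquad 1\le\alpha\le p,\quad 1\le\beta\le m.
\end{equation}
In particular, they depend only on $Q$. They are denoted by $c_i=c_i(Q)$.
\end{proposition}

This is Gaussian elimination, and \eqref{rank} is the classical description of the Bruhat
decomposition by ranks of corners. A proof is included in Appendix \ref{app rank}. We can now
state the result.

\begin{theorem}[Hu and Olive \cite{HO21}]\label{main thm}
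Let $\Lambda\in C^{0,1}([0,1])^{n\times n}$ be diagonal and satisfy \eqref{hyp1} and
\eqref{hyp2}. Let $M\in L^\infty(0,1)^{n\times n}$ and $Q\in\R^{p\times m}$.
\begin{enumerate}[(i)]
\item $\Tinf$ is finite if and only if $\rank Q=p$.
\item If $\rank Q=p$, then $\Tinf$ is equal to
\[
\Ts=\max\Big\{T_{p+1},\ \max_{1\le i\le p}\big(T_i+T_{p+c_i(Q)}\big)\Big\}.
\]
\end{enumerate}
\end{theorem}

We set $\Ts=+\infty$ when $\rank Q<p$, so that the identity to be proved is $\Tinf=\Ts$.

\begin{remark}
The simplification comes from Proposition \ref{prop key}. After a change of unknown, the input
maps with and without $M$ differ by a bounded operator from $L^2$ into the continuous
functions. This estimate is obtained for all times at once, by one change of variable in an
integral and a Neumann series. It yields the lower bound directly, and it yields the
compactness needed for the upper bound by dominated convergence. Besides well-posedness, the
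main outside tool is Riesz's theorem that the identity plus a compact operator has a closed
range of finite codimension.
\end{remark}

\begin{remark}
Several ideas are borrowed. The comparison with the uncoupled system is the strategy of
\cite{Rus78,HO21}, and the change of unknown in Lemma \ref{lem gauge} is the one of
\cite{HO21}. Submatrices of $Q$ already govern the formula of \cite{Wec82}. The smoothing
effect of transversal characteristics is classical: it underlies the compactness result of
\cite{NRL86}, the splitting of a solution into a singular and a regular part in \cite{RR87},
and the results of \cite{Kmi11}. Finally, Lemma \ref{lem codim} is the compactness-uniqueness
argument of \cite{BLR92,DO18,CN21} with the Fattorini--Hautus test, written here for the
reachable spaces.
\end{remark}

The paper is arranged as follows. Section \ref{sect setting} recalls well-posedness and the
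method of characteristics. Section \ref{sect unp} treats the case $M=0$. Section
\ref{sect pert} contains the main estimate and the proof of Theorem \ref{main thm}. Two short
computations are left to the appendices.

\section{Functional setting}\label{sect setting}

It is convenient to allow a source term $f$ on the right-hand side of the first line of
\eqref{syst}, which adds $\int_0^t\int_0^1f\cdot\varphi\,dx\,ds$ to the right-hand side of
\eqref{weak}. We use the standard well-posedness result in the following form. It comes from
the method of characteristics when $M=0$, and from bounded perturbation in general (see
\cite[Appendix A]{BC16}, \cite[Section 2.3]{Cor07} and \cite[Chapter 4]{TW09}).

\begin{proposition}\label{prop wp}
There are a $C_0$-semigroup $(S_M(t))_{t\ge0}$ on $H$ and bounded operators
$\Phi_M(t):L^2(0,t)^m\to H$ such that, for all $y^0\in H$, $u\in L^2(0,T)^m$ and
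$f\in C^0([0,T];H)$, the system \eqref{syst} with source $f$ has a unique solution, namely
\begin{equation}\label{duhamel}
y(t)=S_M(t)y^0+\Phi_M(t)u+\int_0^tS_M(t-s)f(s)\,ds.
\end{equation}
\end{proposition}

Let $\Rc(T)=\range\Phi_M(T)$ be the space of states reachable from zero. By \eqref{duhamel},
exact controllability in time $T$ means that $\Rc(T)=H$. Taking controls that vanish during the
first, or the last, $t$ units of time, we get
\begin{equation}\label{mono}
\Rc(T)\subset\Rc(T+t),\qquad S_M(t)\Rc(T)\subset\Rc(T+t),\qquad\forall t\ge0.
\end{equation}

When $M=0$ and $y^0=0$, the solution is explicit. Extend $u$ by zero outside $(0,T)$, and $f$
by zero for $t<0$. If $f=0$, the solution is
\begin{equation}\label{free}
\bar y_k(t,x)=h_k\big(t+\tau_k(x)\big),\qquad\text{where}\quad
h=\begin{pmatrix}Qv\\ v\end{pmatrix},\quad v_j(s)=u_j(s-T_{p+j}).
\end{equation}
If $u=0$, the solution is
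\begin{equation}\label{source}
\begin{aligned}
w_k(t,x)&=\int_x^1f_k\big(t+\tau_k(x)-\tau_k(\xi),\xi\big)\frac{d\xi}{|\lambda_k(\xi)|},
&&k>p,\\
w_k(t,x)&=\int_0^xf_k\big(t+\tau_k(x)-\tau_k(\xi),\xi\big)\frac{d\xi}{|\lambda_k(\xi)|}
+\sum_{j=1}^mq_{kj}\,w_{p+j}\big(t+\tau_k(x),0\big),&&k\le p.
\end{aligned}
\end{equation}
In both cases, the weak formulation is checked by integrating by parts along the
characteristics.

\section{The system without internal coupling}\label{sect unp}

In this section we prove the following result. Its second item says more than the lack of
controllability, and this is what will allow us to restore $M$.

\begin{proposition}\label{prop unp}
Let $T>0$.
\begin{enumerate}[(i)]
\item\label{unp1} If $T\ge\Ts$, then $\range\Phi_0(T)=H$.
\item\label{unp2} If $T<\Ts$, then $\range\Phi_0(T)+C^0([0,1])^n\ne H$.
\end{enumerate}
\end{proposition}

The map $x\mapsto T+\tau_k(x)$ is a bi-Lipschitz bijection from $(0,1)$ onto the interval
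$I_k$, where $I_k=(T-T_k,T)$ if $k\le p$ and $I_k=(T,T+T_k)$ if $k>p$. For $z\in H$, define
$\hat z_k\in L^2(I_k)$ by $\hat z_k(T+\tau_k(x))=z_k(x)$. By \eqref{free}, the equation
$\Phi_0(T)u=z$ reads
\begin{equation}\label{target}
h_k=\hat z_k\quad\text{a.e. in }I_k,\qquad 1\le k\le n.
\end{equation}
Here $h=(Qv,v)$, and choosing $u$ amounts to choosing arbitrary $L^2$ functions $v_j$ supported
in $[T_{p+j},T+T_{p+j}]$.

For $s<T$, let $Q(s)$ be the submatrix of $Q$ made of
\[
\text{the rows $i$ such that }s>T-T_i
\qquad\text{and}\qquad
\text{the columns $j$ such that }s>T_{p+j}.
\]
At time $s$, the equations \eqref{target} form a linear system with matrix $Q(s)$: the rows are
the equations to be satisfied, and the columns are the components of $v(s)$ that are not forced
to vanish. The sets of rows and columns change only finitely many times. By \eqref{order},
$Q(s)$ is a lower right corner of $Q$. Hence, if $\rank Q=p$, formula \eqref{rank} gives
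\begin{equation}\label{crit}
\text{the rows of $Q(s)$ are independent}\iff
s>T_{p+c_i}\ \text{ for all $i$ such that }s>T-T_i .
\end{equation}
This remains true if $Q(s)$ has no row or no column.

\subsection{Sufficiency of the condition on the time}

Let $T\ge\Ts$ and $z\in H$. Then $\rank Q=p$ and $T-T_i\ge T_{p+c_i}$ for all $i$. By
\eqref{crit}, $Q(s)$ is onto for every $s<T$. Fixing a right inverse for each of these finitely
many matrices, we obtain a square integrable function $v$ on $(-\infty,T)$ that has the required
support and solves \eqref{target} for $k\le p$. Since $T\ge T_{p+1}\ge T_{p+j}$, we are also
free to set $v_j=\hat z_{p+j}$ on $I_{p+j}$, which solves the remaining equations. This proves
item \ref{unp1}. \qed

\subsection{Necessity of the condition on the time}

Let $T<\Ts$. We claim that there are a nonempty open interval $J$ and a nonzero $a\in\R^n$, with
$J\subset I_k$ whenever $a_k\ne0$, such that
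\begin{equation}\label{relation}
\sum_{k}a_kh_k=0\quad\text{a.e. in }J,\qquad\text{for every control }u.
\end{equation}
\begin{enumerate}[1)]
\item If $T<T_{p+1}$, the component $h_{p+1}=v_1$ vanishes on $J=(T,T_{p+1})$, which proves the
claim.

\item Let now $T\ge T_{p+1}$. If $\rank Q<p$, the rows of $Q(s)$ are dependent for
$s\in(T-T_1,T)$, because all $p$ rows are then present. If $\rank Q=p$, we have
$T-T_i<T_{p+c_i}\le T$ for some $i$, and by \eqref{crit} the rows of $Q(s)$ are dependent for
$s\in(T-T_i,T_{p+c_i})$. In both cases, take a subinterval $J$ on which the sets of rows and
columns are constant. The coefficients of a nontrivial relation between these rows, completed
by zeros, give $a$.

\item By \eqref{target} and \eqref{relation}, the function $\sum_ka_k\hat z_k$ is essentially
bounded on $J$ for every $z\in\range\Phi_0(T)+C^0([0,1])^n$. This fails for a state $z\in H$
with a single nonzero component $z_k$, where $a_k\neq0$ and $\hat z_k$ is not essentially
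bounded on $J$. This proves item \ref{unp2}. \qed
\end{enumerate}

\section{Invariance of the minimal time}\label{sect pert}

\subsection{Idea of the proof and auxiliary results}

Suppose that two equations are coupled by $M$ only when their speeds never meet:
\begin{equation}\label{transv}
m_{kl}=0\quad\text{whenever $\lambda_k-\lambda_l$ has a zero in $[0,1]$ (in particular, when $k=l$).}
\end{equation}
A wave travelling with speed $\lambda_l$ then acts on the $k$-th equation through its integrals
along transversal curves, and these are bounded by its $L^1$ norm. The first lemma shows that
\eqref{transv} is no restriction. It is proved in Appendix \ref{app gauge}, and it is the only
place where \eqref{hyp2} is used.

\begin{lemma}\label{lem gauge}
For every $M\in L^\infty(0,1)^{n\times n}$, there is $\widetilde M\in L^\infty(0,1)^{n\times n}$
satisfying \eqref{transv} such that \eqref{syst} is exactly controllable in the same times for
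$M$ and for $\widetilde M$.
\end{lemma}

We come to the main estimate.

\begin{proposition}\label{prop key}
Assume \eqref{transv} and let $T>0$. Then $K=\Phi_M(T)-\Phi_0(T)$ is a bounded operator from
$L^2(0,T)^m$ into $C^0([0,1])^n$. Consequently, it is compact from $L^2(0,T)^m$ into $H$.
\end{proposition}

\begin{proof}
Below, $C$ denotes constants depending only on $\Lambda$, $M$, $Q$ and $T$.
\begin{enumerate}[1)]
\item Let $X$ be the Banach space of continuous functions $g:(-\infty,T]\times[0,1]\to\R^n$
that vanish for $t\le0$, with the supremum norm. For $g\in X$, let $Vg$ be the function $w$
given by \eqref{source} with $f=Mg$. As $M$ depends only on the variable of integration,
dominated convergence shows that $Vg\in X$. Each component of $Vg(t,x)$ is a combination, with
coefficients $1$ or $q_{ij}$, of at most $n(m+1)$ integrals of the form
\begin{equation}\label{typ}
\int_I m_{kl}(\xi)\,g_l\big(\theta-\tau_k(\xi),\xi\big)\frac{d\xi}{|\lambda_k(\xi)|},
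\end{equation}
where $\theta\in\R$ and $I\subset[0,1]$ is an interval on which $\theta-\tau_k\le t$. The change
of variable $s=\theta-\tau_k(\xi)$ gives
$\norm{Vg(t)}_{L^\infty}\le C\int_0^t\norm{g(s)}_{L^\infty}ds$ for $t\in[0,T]$. By induction,
\begin{equation}\label{volterra}
\norm{V^rg}_X\le\frac{(CT)^r}{r!}\norm{g}_X,\qquad\forall r\ge0.
\end{equation}

\item Let $u$ be continuous with compact support in $(0,T)$, so that the function $\bar y$ of
\eqref{free} belongs to $X$. For $g=\bar y$, the integral \eqref{typ} becomes
\[
\int_I m_{kl}(\xi)\,h_l\big(\theta+\tau_l(\xi)-\tau_k(\xi)\big)\frac{d\xi}{|\lambda_k(\xi)|}.
\]
By \eqref{transv}, either $m_{kl}=0$, or the continuous function
$(\tau_l-\tau_k)'=1/\lambda_l-1/\lambda_k$ has no zero in $[0,1]$. In the second case, the
change of variable $s=\theta+\tau_l(\xi)-\tau_k(\xi)$ bounds the integral by
$C\norm{h_l}_{L^1(\R)}$. Therefore
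\begin{equation}\label{first}
\norm{V\bar y}_X\le C\norm{u}_{L^2}.
\end{equation}

\item By \eqref{volterra}, the series $y=\sum_{r\ge0}V^r\bar y$ converges in $X$, and
$y=\bar y+Vy$. Thus $y$ solves the uncoupled system with control $u$ and source $My$. In other
words, it is the solution to \eqref{syst} with $y^0=0$. Hence $Ku=(y-\bar y)(T)$ is continuous
and, by \eqref{volterra} and \eqref{first},
\[
\norm{Ku}_{L^\infty}\le\sum_{r\ge0}\norm{V^r(V\bar y)}_X\le C\norm{u}_{L^2}.
\]
Since $K$ is bounded with values in $H$, the first statement follows by density.

\item If $u^\nu\to0$ weakly in $L^2(0,T)^m$, then $Ku^\nu\to0$ weakly in $C^0([0,1])^n$, hence
pointwise and boundedly. By dominated convergence, $Ku^\nu\to0$ in $H$. Thus $K$ is
compact.\qedhere
\end{enumerate}
\end{proof}

The last lemma shows that a finite-dimensional defect of controllability disappears in any
longer time.

\begin{lemma}\label{lem codim}
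Let $T_0>0$. If $\Rc(T_0)$ contains a closed subspace of finite codimension in $H$, then
$\Rc(T)=H$ for every $T>T_0$.
\end{lemma}

\begin{proof}
Since the system has real coefficients, we may allow complex states and controls.
\begin{enumerate}[1)]
\item For $t\in[T_0,T]$, the space $\Rc(t)$ is closed and of finite codimension, because it
contains a subspace with these properties. By \eqref{mono}, its codimension is a nonincreasing
integer-valued function of $t$. So there are $t_1<t_2$ in $[T_0,T]$ with $\Rc(t_1)=\Rc(t_2)$.
Call this space $\Rc$. By \eqref{mono} again, $S_M(t)\Rc\subset\Rc$ for $t\le t_2-t_1$, and
therefore for all $t\ge0$.

\item Suppose that $\Rc\ne H$. On the finite-dimensional space $H/\Rc$, $S_M$ induces a
continuous semigroup, that is, a matrix exponential. A left eigenvector of its generator gives
$\mu\in\C$ and a nonzero continuous linear form $\ell$ on $H$ such that
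\[
\ell=0\ \text{ on }\Rc,\qquad \ell\circ S_M(t)=e^{\mu t}\ell,\quad\forall t\ge0.
\]

\item Given $g\in H$, let $\eta\in H^1(0,1)^n$ solve the linear ordinary differential equation
\[
\Lambda\eta'+M\eta+g=\mu\eta,\qquad\eta(0)=0.
\]
Then $e^{\mu t}\eta(x)$ solves \eqref{syst} with initial state $\eta$, control
$u(t)=e^{\mu t}\eta_-(1)$ and source $e^{\mu t}g$. By \eqref{duhamel},
\[
e^{\mu t_1}\eta=S_M(t_1)\eta+\Phi_M(t_1)u+\int_0^{t_1}e^{\mu s}S_M(t_1-s)g\,ds.
\]
Applying $\ell$, we find $0=t_1e^{\mu t_1}\ell(g)$. As $g$ is arbitrary, $\ell=0$, which is a
contradiction. Hence $H=\Rc\subset\Rc(T)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{main thm}}

By Lemma \ref{lem gauge}, we may assume \eqref{transv}.
\begin{enumerate}[1)]
\item Let $T<\Ts$. By Proposition \ref{prop key} and item \ref{unp2} of Proposition
\ref{prop unp},
\[
\Rc(T)\subset\range\Phi_0(T)+C^0([0,1])^n\ne H.
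\]
So the system is not exactly controllable in time $T$. If $\rank Q<p$, this covers every $T>0$.

\item Let $\rank Q=p$. By item \ref{unp1} of Proposition \ref{prop unp}, $\Phi_0(\Ts)$ is onto,
so it has a bounded right inverse $E$. Let $K=\Phi_M(\Ts)-\Phi_0(\Ts)$. By Proposition
\ref{prop key}, the operator $\Phi_M(\Ts)E=\Id+KE$ is a compact perturbation of the identity.
Its range is therefore closed and of finite codimension, and it lies in $\Rc(\Ts)$. By Lemma
\ref{lem codim}, the system is exactly controllable in every time $T>\Ts$. \qed
\end{enumerate}

\appendix

\section{Canonical form and ranks of corners}\label{app rank}

\begin{proof}[Proof of Proposition \ref{prop rank}]
~
\begin{enumerate}[1)]
\item We treat the rows from the last to the first. Suppose that the rows below row $i$ have
the required form, so that they vanish outside the columns $c_{i+1},\dots,c_p$. Since the rank
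is $p$, row $i$ has a nonzero entry outside these columns. Let $c_i$ be the column of the last
such entry. We cancel the entries of row $i$ to its left by adding multiples of column $c_i$ to
the preceding columns. This is a right multiplication by a lower triangular matrix with unit
diagonal. It does not affect the rows below, which vanish in column $c_i$.

\item Since $L$ is lower triangular, the corner $\{i\ge\alpha,\ j\ge\beta\}$ of $QL$ is the same
corner of $Q$ multiplied by an invertible lower right block of $L$. So the two corners have the
same rank. In the rows $\alpha,\dots,p$ of $QL$, only the columns $c_\alpha,\dots,c_p$ are
nonzero. Taken in this order, they form an invertible triangular matrix, so they are
independent. The rank of the corner is the number of these columns that it contains, which is
\eqref{rank}. Finally, the right-hand sides of \eqref{rank} determine, for all $\alpha$ and
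$\beta$, whether $c_\alpha\ge\beta$. Hence they determine the indices.\qedhere
\end{enumerate}
\end{proof}

\section{Elimination of the couplings between equal speeds}\label{app gauge}

\begin{proof}[Proof of Lemma \ref{lem gauge}]
Group the indices into blocks of identical speeds, and let $D$ be the block diagonal part of
$M$. Let $G\in W^{1,\infty}(0,1)^{n\times n}$ solve
\[
\Lambda G'+DG=0,\qquad G(0)=\Id.
\]
Then $G$ is invertible and block diagonal. In particular, it commutes with $\Lambda$ and has the
form $\diag(G_+,G_-)$. The substitution $y=G\tilde y$, $u=G_-(1)\tilde u$ preserves the boundary
conditions and turns \eqref{syst} into the same system with
\[
\widetilde M=G^{-1}(\Lambda G'+MG)=G^{-1}(M-D)G.
\]
For weak solutions, this follows by using $(G^{-1})^*\varphi$ as a test function in
\eqref{weak}. This is allowed because $G^{-1}$ is the limit in $H^1$ of smooth block diagonal
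matrices equal to $\Id$ at $x=0$. The substitution is invertible on states and on controls, so
it preserves exact controllability in every time. Finally, the diagonal blocks of $\widetilde M$
vanish, which gives \eqref{transv} because of \eqref{hyp2}.
\end{proof}

\end{document}
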